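# Removing Synonymous Adversarial Examples Without a Thesaurus

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers over discrete inputs can be fooled by replacing tokens with synonyms, and provable defenses usually need to be told what the synonyms are. We show that ordinary labeled data can replace this knowledge. We call two tokens synonyms when they are interchangeable in the data distribution. Given black-box access to any classifier and clean samples from any distribution, our polynomial-time algorithm returns a classifier whose expected error under worst-case synonym substitution is at most the *clean* error of the original plus $\epsilon$. It uses no thesaurus and sees no attacks. For $V$ tokens of comparable frequency and $T$ substitutions, it needs $\tilde O(VT/\epsilon^4)$ samples. We prove that for large vocabularies this is optimal in all three parameters, up to logarithms. The guarantee extends to approximate synonyms, unequal frequencies, and unknown symmetries within a finite group.

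## 1 Introduction

Accurate classifiers of text, DNA and graphs can be defeated by changes that preserve the meaning of the input. Kuleshov et al. (2021) call these changes synonymous adversarial examples and trace them to spurious token correlations: a finite sample over a large vocabulary makes equivalent tokens look different. Their analysis covers Naive Bayes and reaches other models through an assumption.

Their explanation makes a strong prediction. If the vulnerability is an accident of sampling, then enough clean data should remove it from any model, with no domain knowledge. Moreover, "enough" should be governed by the size of the vocabulary, rather than by the exponential number of contexts or rewrites.

There are reasons to doubt this prediction. A classifier may be accurate and still err on some rewrite of every input. The synonyms need not be identifiable from the available data, and merging all tokens that look alike can erase the signal. We prove that the prediction nevertheless holds, and we determine how much data it takes.

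**Contributions.** (1) We give an efficient algorithm that converts the clean accuracy of any classifier into accuracy under attack by unknown synonyms (Theorem 1). (2) We prove a matching lower bound for all algorithms, so the price of having no thesaurus is $\tilde\Theta(VT/\epsilon^4)$ samples (Theorem 2 and Corollary 3). (3) We show that the same algorithm protects against all unknown symmetries within a finite group, using a number of samples polylogarithmic in its order (Theorem 4).

## 2 Background

Inputs are sequences $x\in\mathcal X=[V]^L$ with $V\ge2$, and labels lie in $\{1,\dots,K\}$. We observe $D$ independent examples $z=(x,y)$ from an unknown distribution $P$. The frequency of token $a$ is $p_a=\frac1L\sum_iP(x_i=a)$, which we take to be positive.

**Adversarial Error.** An *attack* assigns to each $x$ a set $A(x)\ni x$ of allowed rewrites. It may depend on $P$. The clean and adversarial errors of a classifier $g$ are
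$$\mathrm{err}(g)=P\big(g(x)\ne y\big),\qquad \mathrm{err}_A(g)=P\big(\exists x'\in A(x):g(x')\neq y\big).$$
Thus the attacker knows $g$, including any randomness used to build it, and has unlimited computing power.

**Notation.** We write $H$ for entropy, $\mathrm{TV}$ for total variation distance, and $h^2(\mu,\nu)=\sum(\sqrt\mu-\sqrt\nu)^2$ for squared Hellinger distance. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 3 Distributional Synonyms

**Definition.** For tokens $a\ne b$, draw $(x,y)\sim P$ and independently redraw each occurrence of $a$ or $b$ from $\{a,b\}$, with probabilities proportional to $p_a,p_b$. Let $P^{ab}$ be the resulting law, and put
$$d(a,b)=h^2(P,P^{ab}).$$
We call $a$ and $b$ *synonyms* if $d(a,b)=0$.

This is a labeled version of the distributional view of meaning (Harris, 1954; Brown et al., 1992). For example, draw a label and a sequence of meanings from any joint law, and then choose a word independently for each meaning. If each word expresses only one meaning, then words with the same meaning are synonyms. In the multinomial model of Kuleshov et al., any two uninformative tokens are synonyms.

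Label preservation alone would be too weak a definition. Let $P$ be uniform on the input $(a,b)$ with label 1 and the input $(a',b')$ with label 2. Let $A_1$ swap $a$ with $a'$, and let $A_2$ swap $b$ with $b'$. Each attack admits a perfectly robust classifier. Yet every $g$ has $\mathrm{err}_{A_1}(g)+\mathrm{err}_{A_2}(g)\ge1$, and no amount of data reveals which attack to expect.

We measure an arbitrary attack by
$$\mathrm{cost}(x,x')=\sum_{i:\,x_i\ne x_i'}\frac{1/D+d(x_i,x_i')}{\min(p_{x_i},p_{x_i'})},\qquad \mathrm{cost}(A)=\mathbb E_x\max_{x'\in A(x)}\mathrm{cost}(x,x').$$
The term $1/D$ accounts for sampling noise, and $d$ accounts for real differences in usage.

### 3.1 Constructing Robust Classifiers

Let $f$ be the classifier to be repaired. A *kernel* $q$ assigns to each token $a$ a distribution $q_a$ on $[V]$. Let $F_q(x)\in\mathbb R^K$ be the law of $f(R_1,\dots,R_L)$, where the $R_i\sim q_{x_i}$ are independent. The identity kernel $q^\circ$ recovers $f$.

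Set $\lambda=\epsilon/10$ and $\Lambda=1+\log V$. We use the loss
$$\ell(q;x,y)=1-F_q(x)_y+\lambda\|F_q(x)\|_2^2-\frac{\lambda}{L\Lambda}\sum_{i=1}^LH(q_{x_i}).\tag{1}$$
A *move* $m=(a,b,\alpha)$ replaces both $q_a$ and $q_b$ by $\alpha q_a+(1-\alpha)q_b$. We write $mq$ for the result. The set $\mathcal M$ contains all moves with $a\ne b$ and with $\alpha\in[0,1]$ a multiple of $1/(2LD)$.

> **Algorithm 1: Repairing a Classifier**
>
> **Data:** classifier $f$, examples $z_1,\dots,z_D$, step size $\eta$, number of votes $N$.
>
> 1. Set $W(m)=1/|\mathcal M|$ for every move $m$.
> 2. For $t=1,\dots,D$:
>    - Set $q=q^\circ$ and $S=\sum_mW(m)$.
>    - Stop with probability $1/(1+S)$. Otherwise draw $m$ with probability $W(m)/S$, replace $q$ by $mq$, and repeat. Call the final kernel $q^t$.
>    - Multiply each $W(m)$ by $1+\eta\,[\hat\ell(q^t;z_t)-\hat\ell(mq^t;z_t)]$.
> 3. Independently for $n=1,\dots,N$, draw $t$ uniformly, draw independent table entries $R_i(a)\sim q^t_a$ for all $i,a$, and define $f_n(x)=f(R_1(x_1),\dots,R_L(x_L))$.
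> 4. Draw $U$ uniformly from $(0,1]$. Return the classifier $g$ that outputs the $\lceil UN\rceil$-th smallest of $f_1(x),\dots,f_N(x)$.

**Algorithm Inputs.** We take $\eta=\lambda/(96\Lambda)$ and $N=\lceil\log(2|\mathcal X|/\lambda)/(2\lambda^2)\rceil$. Each estimate $\hat\ell$ uses $D$ fresh labels drawn from $F_q(x)$. It replaces $F_q(x)_y$ in (1) by the fraction of labels equal to $y$, and $\|F_q(x)\|_2^2$ by the fraction of pairs of distinct draws that agree. The returned classifier is deterministic and calls $f$ only $\tilde O(L/\epsilon^2)$ times per input.

## 4 Quantifying the Price of an Unknown Thesaurus

We state the results here and give complete proofs in Appendix A.

### 4.1 Intuition

Averaging the rows of two synonyms, in proportion to their frequencies, leaves the expected accuracy unchanged and raises the entropy. So if no move improves (1), the kernel must treat every pair of synonyms almost identically. We never need to decide which pairs those are.

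The quadratic term in (1) gives the optimal rate. When a move between synonyms has a noisy effect on individual examples, it lowers this term in proportion to the variance of the noise. As a result, gains of order $1/D$ can be detected, rather than only those of order $1/\sqrt D$.

### 4.2 Every Classifier Can Be Repaired

**Theorem 1.** *Let $0<\epsilon<1$ and $D\ge10^4\Lambda/\epsilon^2$. Algorithm 1 uses an expected number of arithmetic operations and calls to $f$ that is polynomial in $V,L,D$. For every classifier $f$, distribution $P$ and attack $A$, its output satisfies*
$$\mathbb E\,\mathrm{err}_A(g)\le\mathrm{err}(f)+\epsilon+\frac{C\log^{3/2}(VLD)}{\epsilon}\sqrt{\mathrm{cost}(A)}.$$
*The expectation is over the sample and the algorithm, which is not given $A$.*

*Proof.* (Sketch) In expectation, the total weight grows only to the extent that $q^t$ outperforms the identity kernel. This preserves accuracy and keeps the weights polynomially bounded. If two synonyms had very different rows in many rounds, the weight of their averaging move would grow exponentially. Their rows are therefore close in Hellinger distance, and the squared distances add over the substituted positions. ∎

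Let $A_T$ be the attack that replaces up to $T$ tokens by arbitrary synonyms. Its cost is at most $T/(Dp_{\min})$, where $p_{\min}=\min_ap_a$. Hence
$$D=\tilde O\!\left(\frac{T}{p_{\min}\,\epsilon^4}\right)$$
samples give $\mathbb E\,\mathrm{err}_{A_T}(g)\le\mathrm{err}(f)+\epsilon$. This is $\tilde O(VT/\epsilon^4)$ for uniform frequencies and under Zipf's law $p_a\propto1/a$. The bound does not involve the complexity of $f$, the number of labels, or the number of synonyms per token.

Arbitrarily rare tokens can also be handled. If the attacker may replace *every* token by a synonym at most $\kappa$ times rarer, with $\kappa\ge1$, the cost is at most $\kappa VL/D$ for any frequencies.

### 4.3 The Sample Size Is Optimal

For the lower bound, tokens are independent given the label. When $T=L$, this is the multinomial model of Kuleshov et al.

**Theorem 2.** *Let $V$ be a multiple of 4 and $1\le T\le L$. Put*
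$$\delta=(VT/D)^{1/4},\qquad\omega=(T^2+T/\delta^2)/V,$$
*and suppose that $\delta\le c\sqrt T$ and $\omega\le c$. There is a random two-class distribution $P$ with uniform token frequencies, and a pairing of its tokens into synonyms, such that the following hold. Here $A$ may replace each of the first $T$ tokens by its partner, and expectations include the choice of $P$.*

*(a) A classifier $f$ based on token counts in $D$ examples satisfies*
$$\mathbb E\,\mathrm{err}(f)\le\min\{\tfrac12-c\min(\delta,1),\ e^{-c\delta^2}\}+C\omega .$$

*(b) Every classifier $g$ learned from $2D$ examples satisfies*
$$\mathbb E\,\mathrm{err}_A(g)+\mathbb E\,\mathrm{err}(g)\ge1-C\omega.$$
*In particular, $\mathbb E\,\mathrm{err}_A(g)\ge\frac12-C\omega$.*

*Proof.* (Sketch) We space the true token-label correlations at the scale of the sampling noise. Two synonyms then often appear to have neighboring correlations. By choosing between them, the attacker makes an input look, to the learner, like a clean input from the other class. ∎

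The attack leaves the true conditional label probabilities unchanged, so the failure is caused entirely by the finite sample.

Let $D^*$ be the least sample size at which some procedure, given $f$, achieves $\mathbb E\,\mathrm{err}_{A_T}(g)\le\mathrm{err}(f)+\epsilon$ for every $f$ and every $P$ with uniform token frequencies.

**Corollary 3.** *If $K\ge2$, $1\le T\le L$, $\epsilon\le c$, and $V\ge T^2/\epsilon^3$ is a multiple of 4, then*
$$c\,\frac{VT}{\epsilon^4}\le D^*\le C\,\frac{VT}{\epsilon^4}\log^3\frac{VL}{\epsilon}.$$

A defender who knows the synonym classes needs no samples for this task. It can fix a random representative of each class at each position and apply $f$ to the representatives. Thus $D^*$ measures exactly the price of not knowing them.

### 4.4 Hidden Symmetries in Other Domains

Now let a finite group $\mathcal G$ act on any finite input space $\mathcal X$. Examples are relabelings of graph vertices and reorderings of a sequence. Call $s\in\mathcal G$ a *symmetry* if $(sx,y)\sim P$ whenever $(x,y)\sim P$. We are given a nonempty list of candidates $\mathcal S\subseteq\mathcal G$, but not which of them are symmetries.

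**Theorem 4.** *Let $A$ apply any product of at most $T$ symmetries from $\mathcal S$. If $0<\epsilon<1$, $D\ge2$ and*
$$D\ge C\,T^2\epsilon^{-4}(1+\log|\mathcal G|)\log(|\mathcal S|D),$$
*then a version of Algorithm 1 achieves $\mathbb E\,\mathrm{err}_A(g)\le\mathrm{err}(f)+2\epsilon$ for every $f$ and $P$.*

Taking $\mathcal S=\mathcal G$ and $T=1$ protects against the entire unknown symmetry group with $O(\epsilon^{-4}\log^2(2|\mathcal G|/\epsilon))$ samples. The running time grows with $|\mathcal S|$.

## 5 Previous Work and Discussion

**Defenses Against Substitutions.** Interval bounds (Jia et al., 2019), robust encodings (Jones et al., 2020) and synonym smoothing (Ye et al., 2020) take the substitution sets as input. Our smoothed classifier has the form used by Ye et al., but its kernel is learned. Random ablation (Levine and Feizi, 2020) needs no thesaurus, but it discards tokens and need not preserve accuracy. Entropy-regularized word clustering goes back to Pereira et al. (1993), and Wang et al. (2021) use a token-level information penalty for robustness. We know of no earlier distribution-free guarantee that matches the clean error of an arbitrary classifier under unknown synonyms.

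**Robust Learning Theory.** Montasser et al. (2019) and Hanneke and Shaeiri (2026) bound the sample complexity of robust learning for a known perturbation set. Montasser et al. (2021) treat unknown sets by interacting with an attacker or an attack oracle. Montasser et al. (2024) allow uncertainty about the relevant transformations, but each transformation is fixed before the test input is drawn. Soleymani et al. (2026) discover an unknown invariance subgroup for regression in finite-dimensional and Sobolev spaces. We instead use invariance of the joint distribution, and need neither attacks nor a function class.

Schmidt et al. (2018) separated robust from standard sample complexity for norm-bounded attacks. Attacks that imitate the opposite class appear in Tsipras et al. (2019). Theorem 2 applies that idea to the learner's view of the distribution.

**Techniques.** Playing a stationary distribution of weighted moves comes from swap regret and $\Phi$-regret minimization (Blum and Mansour, 2007; Gordon et al., 2008). The multiplicative update is that of Cesa-Bianchi et al. (2007). Bounding distances by entropy increments is familiar from random walks (Benjamini et al., 2015).

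**Limitations.** Synonyms that preserve meaning but differ substantially in usage have a large cost, and Theorem 1 is then uninformative. This can happen for codons whose usage differs between classes. We have not optimized the constants or the running time, and we report no experiments.

## 6 Conclusion

Clean data suffices to remove adversarial examples built from distributional synonyms, for every classifier and in polynomial time. For a large vocabulary with uniform frequencies, the amount required is $VT/\epsilon^4$, up to logarithms. This gives a model-independent form to the proposed link between vocabulary size, dataset size and discrete adversarial examples.

## A Theoretical Analysis

### A.1 Setup

We use the standard inequalities $\mathrm{TV}\le h$, $h^2\le2\,\mathrm{TV}$ and $h^2\le\mathrm{KL}$, and the subadditivity of $h^2$ over product measures. Write
$$\ell_P(q)=\mathbb E_P\,\ell(q;z),\qquad r_m(q;z)=\ell(q;z)-\ell(mq;z),\qquad\bar F=\frac1D\sum_{t=1}^DF_{q^t},$$
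and let $\Gamma=1+\log(|\mathcal M|^2(1+D)/\lambda^2)$. Note that $\Gamma\ge4$.

Section A.2 uses only the following properties of the construction.

- **(S1)** Both $\ell$ and $\hat\ell$ take values in $[-\lambda,1+\lambda]$. Given their arguments, the estimates $\hat\ell$ are independent, unbiased, and have variance at most $1/D$.
- **(S2)** We have $\ell(q;x,y)\ge1-F_q(x)_y-\lambda$ and $\ell_P(q^\circ)=\mathrm{err}(f)+\lambda$.
- **(S3)** Given the kernels $q^t$, the classifiers $f_n$ are independent and $f_n(x)\sim\bar F(x)$ for each $x$.

For the variance in (S1), changing one of the $D$ draws changes $\hat\ell$ by at most $(1+2\lambda)/D\le2/D$. The Efron–Stein inequality then gives variance at most $\frac14D(2/D)^2=1/D$. The other claims follow from the definitions.

### A.2 Guarantees for General Moves

We first show that the algorithm retains the performance of $q^\circ$ and leaves little gain to any move whose variance is controlled by its mean.

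**Lemma 1.** *Let $B\ge1$ and $\eta=1/(12B)$. Suppose that each move $m$ has an associated law $Q_m$ such that*
$$\mathbb E_{Q_m}r_m(q;z)^2\le B\,\mathbb E_{Q_m}r_m(q;z)\quad\text{for all }q.\tag2$$

*(i) We have $\frac1D\sum_t\mathbb E\,\ell_P(q^t)\le\ell_P(q^\circ)+12B/D$. Constructing each $q^t$ takes at most $1+D$ moves in expectation.*

*(ii) With probability at least $1-2\lambda$, every move satisfies*
$$\frac1D\sum_t\mathbb E_{z\sim Q_m}r_m(q^t;z)\le24B\Big(2h^2(P,Q_m)+\frac\Gamma D\Big).$$

*Proof.* Let $W_t$ be the weights at the start of round $t$, let $S_t$ be their sum, and let $\nu_t$ be the law of $q^t$ given the past. The moves used to build $q^t$ are i.i.d., and their number is geometric with mean $S_t$. Conditioning on the last move, if there is one, gives
$$(1+S_t)\,\mathbb E_{\nu_t}\ell_P(q)=\ell_P(q^\circ)+\sum_mW_t(m)\,\mathbb E_{\nu_t}\ell_P(mq).$$
Since $z_t$ is independent of $q^t$ and of the past,
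$$\mathbb E[S_{t+1}-S_t\mid\text{past}]=\eta\sum_mW_t(m)\,\mathbb E_{\nu_t}[\ell_P(q)-\ell_P(mq)]=\eta\big(\ell_P(q^\circ)-\mathbb E_{\nu_t}\ell_P(q)\big).$$
All weights stay positive and $S_1=1$, so summing over $t$ proves the first claim in (i). The same identity gives $\mathbb ES_t\le1+2\eta D\le1+D$ for $t\le D+1$, which proves the second.

For (ii), fix $m$ and condition on the past and on $q^t$. Abbreviate $Q=Q_m$, $h=h(P,Q)$, $r=r_m(q^t;\cdot)$ and $\Delta_t=\mathbb E_Qr$. Let $\hat r$ be the estimated difference used in the update, and put $\varphi=\eta r-2\eta^2r^2$. The bound $(1+u)^{-1}\le1-u+2u^2$ for $|u|\le\frac12$, together with (S1), gives
$$\mathbb E(1+\eta\hat r)^{-1}\le1-\mathbb E_P\varphi+\frac{4\eta^2}D\le1-\mathbb E_P\varphi+\frac1D.$$
Next, $|\varphi|\le2\eta|r|\le1$ and $P-Q=2\sqrt Q(\sqrt P-\sqrt Q)+(\sqrt P-\sqrt Q)^2$. By Cauchy–Schwarz,
$$|\mathbb E_P\varphi-\mathbb E_Q\varphi|\le2h\sqrt{\mathbb E_Q\varphi^2}+h^2\le4\eta^2\mathbb E_Qr^2+2h^2.$$
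Using (2), we obtain
$$\mathbb E_P\varphi\ge\eta\Delta_t-6\eta^2B\Delta_t-2h^2=\tfrac12\eta\Delta_t-2h^2.$$
Thus $\mathbb E(1+\eta\hat r)^{-1}\le\exp(-\eta\Delta_t/2+2h^2+1/D)$. Iterating over the rounds shows that
$$Z_m=\frac{W_1(m)}{W_{D+1}(m)}\exp\Big(\frac\eta2\sum_t\Delta_t-2Dh^2-1\Big)$$
has expectation at most 1.

By Markov's inequality and a union bound, with probability at least $1-2\lambda$ we have $S_{D+1}\le(1+D)/\lambda$ and $Z_m\le|\mathcal M|/\lambda$ for all $m$. On this event $\frac\eta2\sum_t\Delta_t\le2Dh^2+\Gamma$, which is (ii). ∎

The next lemma passes from $\bar F$ to the classifier $g$.

**Lemma 2.** *In the setting of Lemma 1, let $D\ge12B/\lambda$. Suppose that, on the event in part (ii), $\mathrm{TV}(\bar F(x),\bar F(x'))\le\beta(x)$ for all $x$ and all $x'\in A(x)$, where $\beta$ is nonrandom. Then*
$$\mathbb E\,\mathrm{err}_A(g)\le\mathrm{err}(f)+\epsilon+2\,\mathbb E_x\beta(x).$$

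*Proof.* By (S2) and Lemma 1(i), a fresh example satisfies $\mathbb E[1-\bar F(x)_y]\le\mathrm{err}(f)+3\lambda$.

Let $\Phi_k(x)=\sum_{j\le k}\bar F(x)_j$, and let $\tilde\Phi_k(x)$ be the fraction of votes $f_n(x)$ that are at most $k$. An empirical distribution function of $N$ independent draws deviates by more than $\lambda$ in supremum norm with probability at most $2e^{-2N\lambda^2}$ (Massart, 1990). By (S3) and a union bound, $|\tilde\Phi_k(x)-\Phi_k(x)|\le\lambda$ for all $k,x$, except with probability $\lambda$.

Suppose that this event and the event of Lemma 1(ii) both hold. We have $g(x')=y$ exactly when $\tilde\Phi_{y-1}(x')<U\le\tilde\Phi_y(x')$. This holds for all $x'\in A(x)$ whenever
$$\Phi_{y-1}(x)+\lambda+\beta(x)<U\le\Phi_y(x)-\lambda-\beta(x).$$
The probability of this over $U$ is at least $\bar F(x)_y-2\lambda-2\beta(x)$. Adding the exceptional probabilities, which total at most $3\lambda$, gives $\mathbb E\,\mathrm{err}_A(g)\le\mathrm{err}(f)+8\lambda+2\mathbb E\beta$. ∎

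### A.3 Robustness to Synonyms

To verify (2), we need a continuity bound for entropy.

**Lemma 3.** *Distributions $\mu,\nu$ on $[V]$ satisfy $|H(\mu)-H(\nu)|\le4\Lambda\,h(\mu,\nu)$.*

*Proof.* Consider the continuously differentiable function $\Psi(u)=-\sum_ju_j^2\log u_j^2$ on the segment from $\sqrt\mu$ to $\sqrt\nu$. With $t_j=u_j^2$, we have $\sum_jt_j\le1$ and
$$\|\nabla\Psi\|_2^2=4\sum_jt_j(1+\log t_j)^2.$$
Terms with $t_j\ge V^{-2}$ contribute at most $4\log^2V$ to the sum. Each other term is at most $2/V$, because $\sqrt t(1+\log t)^2\le2$ on $(0,1]$. Hence $\|\nabla\Psi\|_2^2\le16\log^2V+8\le16\Lambda^2$. ∎

For $m=(a,b,\alpha)$, define $Q_m$ as we defined $P^{ab}$, but redraw each occurrence as $a$ with probability $\alpha$.

**Lemma 4.** *These laws satisfy (2) with $B=8\Lambda/\lambda$. Moreover,*
$$\mathbb E_{Q_m}r_m(q;z)\ge\frac\lambda\Lambda(p_a+p_b)\,\alpha(1-\alpha)\,h^2(q_a,q_b).$$

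*Proof.* All expectations are under $Q_m$. Let $\tau=\lambda/(L\Lambda)$ and $\bar q=\alpha q_a+(1-\alpha)q_b$. Let $I$ be the set of positions holding $a$ or $b$, and put $w=\mathbb E|I|=L(p_a+p_b)$.

Condition on $I$, the tokens outside $I$, and $y$. The tokens in $I$ are then independent, and each equals $a$ with probability $\alpha$. Since $F_q(x)$ is multilinear in $q_{x_1},\dots,q_{x_L}$, its conditional mean is $F_{mq}(x)$. With $v=\mathbb E\|F_q(x)-F_{mq}(x)\|_2^2$, it follows that
$$\mathbb EF_q(x)_y=\mathbb EF_{mq}(x)_y,\qquad\mathbb E\|F_q(x)\|_2^2-\mathbb E\|F_{mq}(x)\|_2^2=v.$$
Therefore
$$\mathbb E\,r_m=\lambda v+\tau wJ,\qquad J=H(\bar q)-\alpha H(q_a)-(1-\alpha)H(q_b).\tag3$$
Since $J=\alpha\,\mathrm{KL}(q_a\|\bar q)+(1-\alpha)\mathrm{KL}(q_b\|\bar q)$,
$$J\ge\alpha h^2(q_a,\bar q)+(1-\alpha)h^2(q_b,\bar q)\ge\alpha(1-\alpha)h^2(q_a,q_b).\tag4$$
The last step holds because a weighted mean minimizes weighted squared Euclidean distance. This proves the second claim.

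For the first claim, Lemma 3 gives
$$|r_m|\le2\|F_q(x)-F_{mq}(x)\|_2+4\Lambda\tau\sum_{i\in I}h(q_{x_i},\bar q).$$
Square this, apply Cauchy–Schwarz with $|I|\le L$, and use the first inequality in (4):
$$\mathbb E\,r_m^2\le8v+32\Lambda^2\tau^2L\,wJ=8v+32\lambda\Lambda\cdot\tau wJ.$$
By (3), this is at most $(8\Lambda/\lambda)\,\mathbb E\,r_m$. ∎

**Proof of Theorem 1.** With $B=8\Lambda/\lambda$, we have $\eta=1/(12B)$ and $D\ge12B/\lambda$. Work on the event of Lemma 1(ii).

Fix $a\ne b$. Round $p_a/(p_a+p_b)$ toward $\frac12$ to a grid value $\alpha$, and let $m=(a,b,\alpha)$. Coupling the redrawn tokens gives $\mathrm{TV}(P^{ab},Q_m)\le1/(2D)$, so
$$h^2(P,Q_m)\le2d(a,b)+2/D.$$
The direction of rounding ensures that
$$(p_a+p_b)\,\alpha(1-\alpha)\ge\frac{p_ap_b}{p_a+p_b}\ge\frac12\min(p_a,p_b).$$
Lemmas 1 and 4 now give, for all pairs simultaneously,
$$\frac1D\sum_th^2(q^t_a,q^t_b)\le\frac{768\Lambda^2\Gamma}{\lambda^2}\cdot\frac{d(a,b)+1/D}{\min(p_a,p_b)}.$$
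Applying $f$ cannot increase total variation distance. Subadditivity of $h^2$ and Jensen's inequality therefore yield, for all $x,x'$,
$$\mathrm{TV}(\bar F(x),\bar F(x'))\le\frac1D\sum_t\Big(\sum_ih^2(q^t_{x_i},q^t_{x_i'})\Big)^{1/2}\le\frac\Lambda\lambda\sqrt{768\,\Gamma\,\mathrm{cost}(x,x')}.$$
Apply Lemma 2 with $\beta(x)$ equal to the maximum of the right side over $A(x)$. The error bound follows from Jensen's inequality and $\Lambda,\Gamma=O(\log(VLD))$. The running time follows from Lemma 1(i), the bound $|\mathcal M|\le V^2(2LD+1)$, and $\epsilon^{-2}\le D$. ∎

### A.4 The Lower Bound

**Model.** Put $M=V/2$, $\sigma=\delta^2/(4T)$, $G=\lfloor\sqrt T/(4\delta)\rfloor$ and $n=2\lfloor M/(4G+2)\rfloor$. Note that $\sigma^2=V/(16DT)$ and $G^2\le\omega V$. If the constant in the hypotheses of Theorem 2 is small enough, then
$$G\ge96,\qquad\sigma G(G+1)\le\frac1{32},\qquad\sigma G\ge\frac{\delta}{32\sqrt T},\qquad n\ge\frac{2M}{3(2G+1)}.\tag5$$

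Assign each index $j\in[M]$ a level $k_j\in\{-G,\dots,G\}$, uniformly subject to each nonzero level having exactly $n$ indices. Level zero then has an even number of indices, at least $n$, and $\sum_jk_j=0$. Choose a uniform perfect matching $j\leftrightarrow j^*$ within each level.

Tokens are pairs $(j,s)\in[M]\times\{\pm1\}$, and the label $y$ is a uniform sign. Given $y$, the tokens are independent. Each of the first $T$ has law
$$P\big((j,s)\mid y\big)=(1+ys\theta_j)/V,\qquad\theta_j=\sigma k_j,$$
and the others are uniform. Every token has frequency $1/V$, and $(j,s)$ and $(j^*,s)$ are synonyms.

Write $t=ys$. An example is equivalent to $T$ independent *observations* $(j,t)$ with law $(1+t\theta_j)/V$, together with an independent label and independent uniform tokens.

**Proof of Theorem 2(a).** Let $\hat\theta_j$ be $M/(DT)$ times the sum of $t$ over the observations with index $j$. It is unbiased for $\theta_j$ and has variance at most $M/(DT)=8\sigma^2$. Hence $\frac1M\sum_j|\hat\theta_j-\theta_j|$ has mean at most $3\sigma$. One observation changes this average by at most $2/(DT)$. By McDiarmid's inequality, the average is at most $4\sigma$ except with probability $e^{-V/32}\le C\omega$.

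On this event, taking $\mathrm{sgn}(0)=1$ and using (5),
$$\mu:=\frac1M\sum_j\theta_j\,\mathrm{sgn}(\hat\theta_j)\ge\frac1M\sum_j\big(|\theta_j|-2|\hat\theta_j-\theta_j|\big)\ge\frac{\sigma G}3-8\sigma\ge\frac{\delta}{128\sqrt T}.$$
Let $T'$ be the largest odd integer at most $T$. Let $f$ be the majority of the votes $s_i\,\mathrm{sgn}(\hat\theta_{j_i})$ for $i\le T'$. Each vote is independently correct with probability $(1+\mu)/2$, so Hoeffding's inequality gives $\mathrm{err}(f)\le e^{-T'\mu^2/2}$.

Also, the increasing function $\pi\mapsto\Pr(\mathrm{Bin}(T',\pi)>T'/2)$ equals $\frac12$ at $\pi=\frac12$. Its derivative is
$$T'\binom{T'-1}{(T'-1)/2}\big(\pi(1-\pi)\big)^{(T'-1)/2},$$
which is at least $c\sqrt{T'}$ when $|\pi-\frac12|\le1/(4\sqrt{T'})$. Thus $\mathrm{err}(f)\le\frac12-c\min(1,\mu\sqrt{T'})$. The two bounds prove (a). ∎

For part (b), we first replace the sample by a simpler source of information. Let $u_j=k_j+\xi_j$, where the $\xi_j$ are independent and take the values $-\frac12,0,\frac12$ with probabilities $\frac14,\frac12,\frac14$.

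**Lemma 5.** *For every choice of levels and matching, a sample of $2D$ examples can be simulated from $u$ alone, up to total variation distance $1/V$.*

*Proof.* Draw a Poisson number of observations with mean $4DT$. By Chebyshev's inequality, there are fewer than $2DT$ with probability at most $1/(DT)\le1/V$. It therefore suffices to simulate the counts of these observations and put them in random order.

The counts of the pairs $(j,t)$ are independent Poisson variables with means $(1+t\sigma k_j)/(4\sigma^2)$. Let $\Pi_k$ be the joint law of the two counts for an index of level $k$, defined for $|k|\le G+1$. We have $h^2(\mathrm{Poi}(a),\mathrm{Poi}(b))\le(\sqrt a-\sqrt b)^2$ and $\sigma(G+1)\le\frac12$, so
$$h^2(\Pi_k,\Pi_{k+1})\le2\cdot\frac1{4\sigma^2}\cdot\frac{\sigma^2}2=\frac14.$$
Hence $\mathrm{TV}(\Pi_k,\Pi_{k+1})\le\frac12$, and there is a probability law $\rho_{k+1/2}\le2\min(\Pi_k,\Pi_{k+1})$. It follows that for each $|k|\le G$ there is a probability law $\rho_k$ with
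$$\Pi_k=\tfrac14\rho_{k-1/2}+\tfrac12\rho_k+\tfrac14\rho_{k+1/2}.$$
Drawing the counts for each $j$ independently from $\rho_{u_j}$ completes the simulation. ∎

**Lemma 6.** *There is a randomized choice of $x'\in A(x)$ such that, for each $y$, the law of $(u,x')$ given label $y$ is within total variation distance $C\omega$ of the law of $(u,x)$ given label $-y$. Both laws include the random choice of levels and matching.*

*Proof.* Let $\mathcal E$ be the event that, for every level $k$ and both signs, at least $n/16$ matched pairs in that level have $\{u_j,u_{j^*}\}=\{k,k\pm\frac12\}$. Each of at least $n/2$ pairs qualifies independently with probability $\frac14$. By the Chernoff bound and (5),
$$\Pr(\mathcal E^c)\le(4G+2)e^{-n/64}\le CG^2/V\le C\omega.$$
Outside $\mathcal E$, set $x'=x$. Now fix levels, a matching and $u$ for which $\mathcal E$ holds. We treat the first $T$ positions independently.

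*One position.* Given $y$, the sign $s$ is uniform. Given also $s$, the index has law $(1+t\sigma k_j)/M$. Suppose that $t=1$. For $v\in\{-G,-G+\frac12,\dots,G+\frac12\}$, put
$$\phi(v)=2\sigma\sum_{j:\,u_j\ge v}k_j,\qquad I_v=\{j:u_j=v,\ u_{j^*}=v-\tfrac12\}.$$
If $v\ge0$, every summand in $\phi(v)$ is nonnegative. If $v<0$, every omitted summand is nonpositive, and the full sum is zero. Hence
$$0\le\phi(v)\le\sigma nG(G+1)\le\frac n{32}\le\sum_{j\in I_v}(1+\sigma k_j),$$
where the last step uses $|I_v|\ge n/16$.

When $j\in I_v$, replace $(j,s)$ by $(j^*,s)$ with probability $\phi(v)/\sum_{l\in I_v}(1+\sigma k_l)$. Leave other tokens unchanged, and call the resulting index $j'$. Only replacements from $I_v$ cross the threshold $v$, so
$$\Pr(u_{j'}\ge v)=\frac1M\Big(\sum_{u_j\ge v}(1+\sigma k_j)-\phi(v)\Big)=\frac1M\sum_{u_j\ge v}(1-\sigma k_j).$$
For $t=-1$, apply the same rule to $-k$ and $-u$. In both cases, $(u_{j'},s)$ has exactly the law that $(u_j,s)$ has under the opposite label.

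*The whole input.* We may therefore couple an attacked input $x'$ of label $y$ and a clean input $x$ of label $-y$ so that they share the same $u$ and, on $\mathcal E$, the same sequence $(u_{j_i},s_i)_{i\le T}$. The remaining tokens are independent and uniform in both, and can be ignored.

Given the levels, matching and $u$, the indices within each input are independent. Each takes any given value with probability at most $2/M$ in $x'$ and $1/M$ in $x$. So the probability that either input repeats an index is at most $3T^2/V$. If $\mathcal E$ holds and neither repeats an index, some permutation of $[M]$ preserves $u$ and maps one input to the other.

The laws of $(u,x')$ and $(u,x)$ are both invariant under simultaneous relabeling of $[M]$, since neither the prior nor the attack depends on the names of indices. Each law is thus uniform on every orbit of this action, and their total variation distance equals that between their laws on orbits. The coupling bounds the latter by $\Pr(\mathcal E^c)+3T^2/V\le C\omega$. ∎

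**Proof of Theorem 2(b).** By Lemma 5, we may assume that $g$ is a function of $u$ and independent randomness. This changes each expected error by at most $1/V$. By Lemma 6,
$$\Pr(g(x')=y\mid\text{label }y)\le\Pr(g(x)=y\mid\text{label }{-y})+C\omega.$$
Average over $y$. The left side is at least $1-\mathbb E\,\mathrm{err}_A(g)$, and the right side is at most $\mathbb E\,\mathrm{err}(g)+C\omega$. The final claim follows from $\mathrm{err}\le\mathrm{err}_A$. ∎

**Proof of Corollary 3.** The upper bound is Theorem 1 with accuracy $\epsilon/2$ and $\mathrm{cost}(A_T)\le VT/D$.

For the lower bound, let $C_0$ be a large constant and put $D=\lfloor VT/(C_0\epsilon)^4\rfloor$. For small enough $\epsilon$, we have $C_0\epsilon\le\delta\le2C_0\epsilon\le1$ and $\omega\le2\epsilon$, and Theorem 2 applies. Suppose that $D^*\le D$. Train $f$ as in part (a) and repair it using at most $D$ fresh examples. Since $A(x)\subseteq A_T(x)$, the resulting classifier satisfies
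$$\tfrac12-C\omega\le\mathbb E\,\mathrm{err}_A(g)\le\tfrac12-cC_0\epsilon+C\omega+\epsilon.$$
This is impossible when $C_0$ is large enough. ∎

### A.5 Robustness to Hidden Symmetries

**Proof of Theorem 4.** Now let $q$ be a distribution on $\mathcal G$, and let $q^\circ$ be the point mass at the identity. Let $F_q(x)$ be the law of $f(\gamma x)$ for $\gamma\sim q$. Write $qs$ for the law of $\gamma s$, so that $F_{qs}(x)=F_q(sx)$.

Use one move $m_sq=(q+qs)/2$ for each $s\in\mathcal S$. Set $\Lambda=1+\log|\mathcal G|$ and replace the last term of (1) by $-\lambda H(q)/\Lambda$. In Step 3, take $f_n(x)=f(\gamma x)$ with $\gamma\sim q^t$. Properties (S1)–(S3) still hold. Set $B=8/\lambda$ and $\eta=1/(12B)$.

Suppose that a law $Q$ is invariant under $s$, and let $v=\mathbb E_Q\|F_q(x)-F_{m_sq}(x)\|_2^2$. Invariance and the parallelogram identity give
$$\mathbb E_Qr_{m_s}=\lambda v+\lambda J/\Lambda,\qquad J=H(m_sq)-H(q).$$
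Since $H(qs)=H(q)$, the quantity $J$ is the Jensen–Shannon divergence of $q$ and $qs$. Thus $J\le\log2$, and $J\ge\frac14h^2(q,qs)$ as in (4). Consequently,
$$\mathbb E_Qr_{m_s}^2\le8v+2(\lambda J/\Lambda)^2\le B\,\mathbb E_Qr_{m_s}.$$
Condition (2) therefore holds if $Q_{m_s}$ is the average of $P$ over the cyclic group generated by $s$. When $s$ is a symmetry, this average is $P$.

On the event of Lemma 1(ii), every symmetry $s\in\mathcal S$ and every $x\in\mathcal X$ satisfy
$$\mathrm{TV}(\bar F(x),\bar F(sx))^2\le\frac1D\sum_th^2(q^t,q^ts)\le\frac{768\Lambda\Gamma}{\lambda^2D}.$$
Because this holds for all $x$, the triangle inequality extends it to products of at most $T$ symmetries, with distance at most $\beta=T\sqrt{768\Lambda\Gamma/(\lambda^2D)}$. The assumed sample size gives $\Gamma=O(\log(|\mathcal S|D))$, $\beta\le\epsilon/2$ and $D\ge12B/\lambda$. Lemma 2 completes the proof. ∎
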